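\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{SLem}{Lemma}
\renewcommand{\theSLem}{S.\arabic{SLem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\begin{center}
{\LARGE\bf Cluster proliferation with\\[4pt] Dirichlet process mixtures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A prior on the concentration parameter can make a Dirichlet process mixture consistent for the number of clusters when the data come from separated translates of a kernel with bounded support. We ask what the same prior does when each true component is a slightly blurred copy of the kernel, and find that it aggravates the problem it otherwise solves. Under every Gamma prior the posterior number of clusters is asymptotic to an explicit multiple of $(n/\log\log n)^{1/3}$. With a fixed concentration parameter, or a prior with sufficiently light tails, the order is only $(n/\log n)^{1/3}$. The constant under the Gamma prior is an optimal quantization constant multiplied by $1/(1-q)$, where $q$ is the mass that the base measure gives to the blurred locations. This factor comes from a second population of small clusters, which make up a fraction $q$ of the total. We identify the limiting distribution of logarithmic sizes and locations in both populations.
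\end{abstract}

\noindent{\bf Key Words}: Bayesian nonparametrics; Concentration parameter; Dirichlet process mixture; Misspecification; Number of clusters; Quantization.

\section{Introduction}

The Dirichlet process $\mathrm{DP}(\alpha,Q_0)$ of Ferguson (1973) is a random discrete probability measure, governed by a concentration parameter $\alpha>0$ and a base measure $Q_0$. Mixing a kernel over it gives a standard Bayesian model for densities (Lo, 1984; Escobar and West, 1995). The model also partitions a sample of size $n$ into $K_n$ clusters, and the posterior of $K_n$ is often read as an estimate of the number of subpopulations.

With $\alpha$ fixed, this estimate is inconsistent even if the data come from a finite mixture of the chosen kernel (Miller and Harrison, 2013, 2014). For smooth location kernels and sufficiently large $\alpha$, Ascolani (2026) showed that $K_n$ is then of order $\log n$. A prior on $\alpha$ can change the picture. Ascolani, Lijoi, Rebaudo and Zanella (2023) proved that it restores consistency for location kernels with bounded support and separated components, because the posterior of $\alpha$ moves to zero. Their result covers three families of priors: those with bounded support and polynomial behaviour at zero, generalized Gamma priors with light tails, and Gamma priors with a large rate.

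That result needs the true components to be exact translates of the kernel. Its authors expect $K_n$ to diverge under small departures from this assumption. Cai, Campbell and Broderick (2021) proved such a divergence for finite mixtures with a prior on the number of components, and conjectured it for Dirichlet process mixtures. Neither paper gives a rate. Since no kernel is exactly right, one would like to know whether the prior on $\alpha$ still restrains the number of clusters once consistency is lost.

We answer this question for the kernels of Ascolani et al.\ (2023), when the location of each component is spread over an arbitrarily short interval. We find the exact first-order behaviour of $K_n$, and it separates the three families of priors. A prior with bounded support changes nothing compared with a fixed $\alpha$. A light-tailed generalized Gamma prior increases $K_n$ by a constant factor. A Gamma prior increases it by a factor that tends to infinity, whatever its shape and rate.

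The last case involves a feedback. The clusters needed to fit the density push $\alpha$ upwards. A large $\alpha$ creates many small clusters that the likelihood cannot detect, and these push $\alpha$ further. We compute the equilibrium. It is invisible in the leading term of the log marginal likelihood, so it requires a separate argument, outlined in Section~\ref{sec:alpha}. Limitations and further related work are discussed in Section~\ref{sec:disc}.

\section{Dirichlet process mixtures and blurred components}

Given a density $g$ on $\R$ and a probability measure $\pi$ on $(0,\infty)$, the model is
\begin{equation}\label{model}
X_i\mid\theta_i\overset{\rm ind}{\sim}g(\cdot-\theta_i),\qquad
\theta_i\mid G\overset{\rm iid}{\sim}G,\qquad
G\mid\alpha\sim\mathrm{DP}(\alpha,Q_0),\qquad \alpha\sim\pi .
\end{equation}
The distinct values among $\theta_1,\dots,\theta_n$ are $\hat\theta_1,\dots,\hat\theta_{K_n}$, and their multiplicities $a_1,\dots,a_{K_n}$ are the cluster sizes. With $\alpha^{(n)}=\alpha(\alpha+1)\cdots(\alpha+n-1)$ and $Q_0$ diffuse, one has (Antoniak, 1974)
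\begin{equation}\label{antoniak}
\pi(\dd\alpha\mid K_n=s,X_{1:n})\propto\frac{\alpha^s}{\alpha^{(n)}}\,\pi(\dd\alpha).
\end{equation}
For a finite measure $\mu$ we write $f_\mu(x)=\int g(x-\theta)\mu(\dd\theta)$.

The observations are independent draws from $P=\sum_{j=1}^tp_jR_j$, where $R_j$ has density $f_{H_j}$ for a probability measure $H_j$. Point masses $H_j$ give the well-specified case. We take $H_j$ to be spread over a short interval, so that $R_j$ is the kernel perturbed by a small independent error. Thus $P$ has density $f_*=f_H$, where $H=\sum_jp_jH_j$. The shape of each component is misspecified, although $f_*$ is still a limit of finite mixtures of the kernel.

A sequence of events holds \emph{a posteriori} if its posterior probability under \eqref{model} tends to one in $P^{(\infty)}$-probability. Accordingly, $Y_n\to y$ a posteriori if $Y_n$ lies a posteriori in each neighbourhood of $y$.

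\section{Main divergence results}\label{sec:main}

We consider three alternative conditions on the right tail of $\pi$. No condition near the origin is needed.
\begin{enumerate}
\item[$T1.$] \emph{Exponential or heavier tail}: $-\log\pi([x,x+1])=o(x\log x)$ as $x\to\infty$.
\item[$T2.$] \emph{Light tail}: $-\log\pi([x,x+1])\asymp x^\kappa$ as $x\to\infty$, for some $\kappa\in(1,\infty)$.
\item[$T3.$] \emph{Bounded support}. In this case we set $\kappa=\infty$.
\end{enumerate}
All Gamma, log-normal and half-Cauchy priors satisfy $T1$. Generalized Gamma priors with exponent $\kappa>1$ satisfy $T2$, and $T3$ includes a fixed $\alpha$.

\subsection{General results for kernels with bounded support}

The kernel, the blur and the base measure are subject to the following assumptions.
\begin{enumerate}
\item[$B1.$] $g$ is Lipschitz and strictly positive on $[0,1]$, and zero elsewhere.
\item[$B2.$] $H$ has a density $h$ that is continuous and strictly positive on $I=\bigcup_{j=1}^t[l_j,r_j]$, and zero elsewhere. Here $0<r_j-l_j<1$ and $l_{j+1}-r_j>1$.
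\item[$B3.$] $Q_0$ has a bounded density, which is bounded away from zero on a neighbourhood of $I$.
\end{enumerate}
Up to an affine change of variable, $B1$ covers the kernels in Theorem 1 of Ascolani et al.\ (2023), and $B2$ keeps their complete separation of the components. Define $q=Q_0(I)\in(0,1)$ and
\[
\omega(\theta)=\left[h(\theta)^2\left\{\frac{g(0)^2}{f_*(\theta)}+\frac{g(1)^2}{f_*(\theta+1)}\right\}\right]^{1/3},
\qquad J=\int_I\omega(\theta)\,\dd\theta<\infty .
\]
Let $\Omega$ be the measure on $I$ with density $\omega$.

\begin{Thm}\label{th:gamma}
Under $B1$--$B3$ and $T1$, a posteriori,
\[
K_n\left(\frac{12\log\log n}{n}\right)^{1/3}\to\frac{J}{1-q},
\qquad \frac{\alpha\log n}{K_n}\to\frac32 .
\]
\end{Thm}

The hyperparameters of $\pi$ disappear from the limit, whereas the base measure remains. The next theorem explains the factor $1/(1-q)$.

\begin{Thm}\label{th:profile}
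Under $B1$--$B3$ and $T1$, a posteriori in the weak topology,
\[
\frac1{K_n}\sum_{j=1}^{K_n}\delta_{(\log a_j/\log n,\ \hat\theta_j)}\ \to\
(1-q)\,\delta_{2/3}\otimes\frac{\Omega}{J}\ +\ q\,\mathrm{Unif}(0,2/3)\otimes Q_0(\cdot\mid I).
\]
\end{Thm}

A fraction $1-q$ of the clusters have size $n^{2/3+o(1)}$, and are placed so as to approximate $f_*$ optimally. The others have sizes spread over all smaller powers of $n$, and their locations within $I$ follow the prior. For comparison, lighter tails give the following.

\begin{Thm}\label{th:light}
Under $B1$--$B3$ and either $T2$ or $T3$, a posteriori,
\[
K_n\left\{\frac{4(1-1/\kappa)\log n}{n}\right\}^{1/3}\to J .
\]
\end{Thm}

Hence replacing a fixed $\alpha$ by a Gamma prior multiplies the number of clusters, asymptotically, by
\[
\frac1{1-q}\left(\frac{\log n}{3\log\log n}\right)^{1/3}.
\]

\subsection{Divergence on specific examples}

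Let $g$ be uniform, let $Q_0=\mathrm{Unif}(-1/2,1/2)$, and let $\pi$ be a Gamma prior with rate at least $38$. If $H=\delta_0$, then $K_n=1$ a posteriori, by Theorem 2 of Ascolani et al.\ (2023). Now take $H=\mathrm{Unif}(-\eta/2,\eta/2)$ with $0<\eta<1$. The true density becomes a trapezoid, at total variation distance $\eta/4$ from the kernel. Here $q=\eta$ and $J=\eta^{1/3}\mathrm B(2/3,2/3)$, where $\mathrm B$ is the beta function. Thus
\[
K_n\sim\frac{\mathrm B(2/3,2/3)}{1-\eta}\left(\frac{\eta n}{12\log\log n}\right)^{1/3},
\]
while every fixed $\alpha$ gives $K_n\sim \mathrm B(2/3,2/3)\{\eta n/(4\log n)\}^{1/3}$.

For a symmetrically truncated Gaussian kernel and the same blur, one has $J\sim\{g(0)\eta\}^{1/3}\mathrm B(2/3,2/3)$ as $\eta\to0$. For a narrow blur, the kernel therefore enters only through the height of its jumps.

\section{Methodology and structure of the proofs}\label{sec:method}

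Assumptions $B1$--$B3$ and one of $T1$--$T3$ are in force from now on.

\subsection{The price of a large cluster}

Write $d^2(G)=\int(f_G^{1/2}-f_*^{1/2})^2$. Since $g$ jumps, a discrete $G$ replaces the sloping edges of $f_*$ by staircases. The first lemma bounds the resulting error. It is a version of the classical high-resolution quantization bound (Panter and Dite, 1951; Graf and Luschgy, 2000) that allows infinitely many additional atoms of small total mass.

\begin{Lem}\label{lem:quant}
Let $d(G_n)\to0$. For each $n$, let $U_1,\dots,U_s$ be disjoint open intervals in $I$, with $s=s(n)$ and $G_n(\bigcup_iU_i)\to0$. Then there are $z_i\ge0$ such that
\[
\sum_i|z_i-\Omega(U_i)|\to0,\qquad \sum_iz_i^3\le48\,d^2(G_n).
\]
This remains true if the integral defining $d^2$ is restricted to $\{f_*\ge\eta_n\}$, for any $\eta_n\to0$.
\end{Lem}

Informally, $s$ atoms incur a log-likelihood loss of at least $nJ^3/(24s^2)$. The prior charges about $\lambda_n$ for each of them, where
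\[
\lambda_n=\begin{cases}\log\log n&\text{under }T1,\\ \frac13(1-1/\kappa)\log n&\text{under }T2\text{ or }T3.\end{cases}
\]
The sum of the two costs is smallest at
\[
k_n=J\left(\frac{n}{12\lambda_n}\right)^{1/3},
\]
where it equals $3k_n\lambda_n/2$. The next two results make this precise. Let $\Pi$ be the prior law of $(\alpha,G)$, and let $\Lambda(G)=\prod_{i=1}^nf_G(X_i)/f_*(X_i)$.

\begin{Lem}\label{lem:evidence}
With probability tending to one, $\int\Lambda\,\dd\Pi\ge\exp[-\{3/2+o(1)\}k_n\lambda_n]$.
\end{Lem}

Call an atom of $G$ \emph{large} if its weight exceeds $\tau_n=n^{-1/3}(\log n)^{-10}$, and let $N^*$ be the number of large atoms.

\begin{Prop}\label{prop:first}
A posteriori, $N^*/k_n\to1$, the empirical distribution of the locations of the large atoms converges weakly to $\Omega/J$, and $48k_n^2d^2(G)\to J^3$.
\end{Prop}

In particular, the exact Hellinger contraction rate under a Gamma prior is $(\log\log n/n)^{1/3}$. The prior improves the density estimate while it inflates the number of clusters.

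\subsection{Small clusters and the concentration parameter}\label{sec:alpha}

Under $T2$ or $T3$ the large atoms account for almost all clusters. Under $T1$ the following heuristic indicates what else happens. By \eqref{antoniak}, $K_n\approx\alpha\log(n/\alpha)\approx\frac23\alpha\log n$. Clusters much smaller than $n^{2/3}$ should appear at their prior rate inside $I$, and be suppressed outside $I$. This suggests $K_n\approx k_n+\frac23q\alpha\log n$, and the two relations determine $\alpha$.

\begin{Prop}\label{prop:alpha}
Under $T1$, $\alpha/\alpha_n\to1$ a posteriori, where $\alpha_n=3k_n/\{2(1-q)\log n\}$.
\end{Prop}

Multiplying $\alpha_n$ by a constant changes the log marginal likelihood on the scale $k_n$, which is below the error term in Lemma~\ref{lem:evidence}. We therefore compare two values of $\alpha$ directly. We keep the locations of the large atoms, and redraw the small atoms while preserving the mass in each cell of a fine grid. The contribution of the large atoms cancels without being evaluated.

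\section{Discussion}\label{sec:disc}

The prior on $\alpha$ reinforces what the data suggest about the number of clusters. This gives consistency when finitely many atoms fit the data exactly, and additional clusters when they do not. Bounded support avoids the second effect to first order and is compatible with the first. Our statements are asymptotic and involve iterated logarithms, so the constants should not be used as finite-sample approximations.

Cube-root rates are familiar in uniform deconvolution (Groeneboom and Jongbloed, 2003) and monotone density estimation. For the latter, Salomond (2014) proved that Dirichlet process scale mixtures of uniforms contract at least at rate $(\log n/n)^{1/3}$; see Wang and Ghosal (2023) for extensions. These results concern estimation error and do not determine the number of clusters. On the clustering side, Yang et al.\ (2019) give lower bounds for ratios of successive posterior probabilities of $K_n$. Ascolani (2026) lists a random $\alpha$ and a true mixture with infinitely many components among the directions left open by his analysis.

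Several cases are not covered here. If $q=1$, the balance of Section~\ref{sec:alpha} has no solution. Without separation, the staircases generated by the two ends of the kernel can overlap, which may change $J$. Finally, the exponent $1/3$ comes from the jumps of $g$, and we expect slower growth for continuous kernels.

\section*{Supplementary material}
All proofs are given after the references.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. \emph{Ann. Statist.} 2, 1152--1174.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. \emph{Biometrika} 110, 551--558.

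Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. \emph{Proc. 38th ICML}, 1158--1169.

Escobar, M. D. and West, M. (1995). Bayesian density estimation and inference using mixtures. \emph{J. Amer. Statist. Assoc.} 90, 577--588.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.

Graf, S. and Luschgy, H. (2000). \emph{Foundations of Quantization for Probability Distributions}. Springer.

Groeneboom, P. and Jongbloed, G. (2003). Density estimation in the uniform deconvolution model. \emph{Statist. Neerlandica} 57, 136--157.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. \emph{Ann. Statist.} 12, 351--357.

Miller, J. W. and Harrison, M. T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. \emph{Adv. Neural Inf. Process. Syst.} 26.

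Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{J. Mach. Learn. Res.} 15, 3333--3370.

Panter, P. F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. \emph{Proc. IRE} 39, 44--48.

Salomond, J.-B. (2014). Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. \emph{Electron. J. Statist.} 8, 1380--1404.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2028--2043.

Wang, K. and Ghosal, S. (2023). Bayesian inference for $k$-monotone densities with applications to multiple testing. arXiv:2306.05173.

Watterson, G. A. (1976). The stationary distribution of the infinitely-many neutral alleles diffusion model. \emph{J. Appl. Probab.} 13, 639--651.

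Yang, C.-Y., Xia, E., Ho, N. and Jordan, M. I. (2019). Posterior distribution for the number of clusters in Dirichlet process mixture models. arXiv:1905.09959.
\par}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}{\Large\bf Supplementary material}\end{center}

\section*{Summary}
After some preliminaries we prove the results of Section~\ref{sec:method}, and then deduce those of Section~\ref{sec:main}. Throughout, $L=\log n$, $k=k_n$, $\lambda=\lambda_n$, $\tau=\tau_n$, and $n$ is large. The positive constants $c,C$ depend only on $g,H,Q_0,\pi$ and may change from line to line.

\section{Preliminary results}

We use three standard facts.
\begin{enumerate}
\item[$F1.$] For $G\sim\mathrm{DP}(\alpha,Q_0)$, the ordered $s$-tuples of distinct atoms, with weights $v_i$ and locations $\theta_i$, have mean measure
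\[
\alpha^s\Big(1-\sum_iv_i\Big)^{\alpha-1}\prod_iv_i^{-1}\,\dd v_i\,Q_0(\dd\theta_i)
\]
on $\sum_iv_i<1$ (Watterson, 1976).
\item[$F2.$] Let $\mu=\sum_jw_j\delta_{\theta_j}$ be the gamma process with parameter $\alpha$: the pairs $(w_j,\theta_j)$ form a Poisson process with intensity $\alpha\nu$, where $\nu(\dd w,\dd\theta)=w^{-1}e^{-w}\dd w\,Q_0(\dd\theta)$. Masses of disjoint sets $V$ are independent Gamma variables with shapes $\alpha Q_0(V)$ and rate one. The measure $\mu/|\mu|$ is $\mathrm{DP}(\alpha,Q_0)$ and is independent of the total mass $|\mu|$. For $\Phi\ge0$, summing over sets $\xi$ of $s$ atoms of $\mu$,
\[
E\sum_\xi\Phi(\xi,\mu-\xi)=\frac{\alpha^s}{s!}\int E\,\Phi(\xi,\mu)\,\nu^s(\dd\xi)
\]
(the Mecke equation; Last and Penrose, 2017, Theorem 4.4).
\item[$F3.$] Uniformly bounded monotone functions on a bounded interval have $L^2$ metric entropy $O(1/y)$ at radius $y$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).
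\end{enumerate}

The support of $f_*$ is $S=\bigcup_j[l_j,r_j+1]$. By $B1$--$B2$, the sets $I\pm1$ are at positive distance from $I$, and
\begin{equation}\label{orders}
f_*(x)\asymp\dist(x,S^c)\ \text{ on }S,\qquad
\omega(\theta)\asymp\dist(\theta,\partial I)^{-1/3}\ \text{ on }I.
\end{equation}
Also $n/k^2=12k\lambda/J^3$. Let $g'$ be the derivative of $g$ in $(0,1)$, extended by zero. For a finite signed measure $\rho$ with distribution function $D$, integration by parts gives
\begin{align}
f_\rho(x)&=g(0)D(x)-g(1)D\{(x-1)-\}+(g'*D)(x),\label{parts}\\
\dd f_\rho(x)&=g(0)\rho(\dd x)-g(1)\rho(\dd x-1)+(g'*\rho)(x)\,\dd x.\label{deriv}
\end{align}
Let $\tilde d(G,G')$ be the Hellinger distance between $f_G$ and $f_{G'}$ after $S^c$ has been collapsed to one point, so that $d(G)=\tilde d(G,H)$. By Jensen's inequality, closed $\tilde d$-balls are stable under averaging of mixing measures.

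\begin{SLem}\label{s:basic}
{\rm(i)} For $0<y\le1$, $G\{\theta:\dist(\theta,I)\ge y\}\le Cd^2(G)/y$.

{\rm(ii)} If $d(G_n)\to0$, then the distribution function of $G_n-H$ and the function $f_{G_n}-f_*$ tend to zero uniformly, and $g'*(G_n-H)\to0$ in $L^1$.

{\rm(iii)} For $0<y\le1$, the probability measures on $\R$ are covered by at most $e^{C/y}$ balls of $\tilde d$-radius $y$.
\end{SLem}

\begin{proof}
(i) If $\dist(\theta,I)\ge y$, then $[\theta,\theta+1]\setminus S$ has length at least $cy$. The claim follows from $\int_{S^c}f_G\le d^2(G)$.

(ii) The sequence is tight by (i), and $f_{G_n}\to f_*$ in $L^1$. The Fourier transform of $g$ is entire, so its zeros are isolated and every weak limit point equals $H$. As $H$ is continuous, the distribution functions converge uniformly, and \eqref{parts} gives uniform convergence of the densities. For the last claim, approximate $g'$ in $L^1$ by continuous functions with compact support, and use weak convergence and tightness.

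(iii) On $[x_0,x_0+1]$ write $f_G=f_1+f_2$, where $f_1$ comes from $\theta\le x_0$ and $f_2$ from $\theta>x_0$. Let $R$ be the Lipschitz constant of $\log g$ on $[0,1]$. Then $e^{-R(x-x_0)}f_1(x)$ is non-increasing and $e^{R(x-x_0)}f_2(x)$ is non-decreasing. Hence $f_1^{1/2}$ and $f_2^{1/2}$ have variation at most $C$ on this interval, and so has their Euclidean norm $f_G^{1/2}$. Apply $F3$ on an interval containing $S$, and discretize the remaining coordinate $(\int_{S^c}f_G)^{1/2}$.
\end{proof}

\section{Proof of Lemma \ref{lem:quant}}

Let $U_i$ have midpoint $x_i$ and length $y_i$. By Lemma~\ref{s:basic}(ii), $\max_iH(U_i)\to0$, so $\max_iy_i\to0$. Fix $\eta>0$ and put $z_i=0$ for the intervals within distance $\eta$ of $\partial I$. For the others, let $u=f_{G_n}-f_*$ and
\[
e_i=G_n\{U_i\cup(U_i-1)\cup(U_i+1)\}+\int_{U_i\cup(U_i+1)}|g'*(G_n-H)|+\int_{U_i}|h-h(x_i)| .
\]
Then $\sum_ie_i\to0$. By \eqref{deriv}, $u$ is within $Ce_i$ of an affine function of slope $-g(0)h(x_i)$ on $U_i$, and of one of slope $g(1)h(x_i)$ on $U_i+1$. An affine function of slope $a$ on an interval of length $y$ has squared $L^2$ norm at least $a^2y^3/12$. The triangle inequality yields
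\[
\int_{U_i}u^2\ge\frac{g(0)^2h(x_i)^2}{12}(y_i-Ce_i)_+^3,\qquad
\int_{U_i+1}u^2\ge\frac{g(1)^2h(x_i)^2}{12}(y_i-Ce_i)_+^3 .
\]
These intervals are disjoint and $f_*\ge c\eta$ on them. There we have $(f_{G_n}^{1/2}-f_*^{1/2})^2=\{1+o(1)\}u^2/(4f_*)$ uniformly. Thus $\sum_iz_i^3\le48d^2(G_n)$, also in the restricted form, with
\[
z_i=\{1-o(1)\}\,\omega(x_i)(y_i-Ce_i)_+.
\]
Moreover $\limsup\sum_i|z_i-\Omega(U_i)|\le\Omega\{\theta:\dist(\theta,\partial I)\le2\eta\}$. Letting $\eta\to0$ sufficiently slowly completes the proof.\qed

\section{Proof of Lemma \ref{lem:evidence}}

\emph{Step 1: a set of approximations.} Divide each $[l_j,r_j]$ into $\lceil k\Omega([l_j,r_j])/J\rceil$ intervals of equal $\Omega$-measure. This gives $s=k+O(1)$ intervals $U_1<\dots<U_s$, with midpoints $x_i$ and lengths $y_i$. Put $b=k^{-3/2}$. By \eqref{orders}, an interval in position $j$ counted from the nearest point of $\partial I$ has length of order $j^{1/2}b$, and $\dist(\cdot,\partial I)+b\asymp j^{3/2}b$ on it. Hence $cb\le y_i\le C/k$, consecutive lengths are comparable, and $\prod_iy_i\ge(c/k)^s$.

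Let $\mathcal C$ consist of the probability measures $G^\circ=\sum_{i=1}^s\bar v_i\delta_{\theta_i}$ such that:
\begin{itemize}
\item for the $2t$ extreme intervals, $\theta_i$ lies outside $I$, within $b$ of the point of $\partial I$ that $U_i$ touches;
\item for all other intervals, $|\theta_i-x_i|\le y_i/\lambda$;
\item for $i<s$, $|\bar v_1+\dots+\bar v_i-H(U_1\cup\dots\cup U_i)|\le y_i/\lambda$.
\end{itemize}
All estimates below are uniform over $\mathcal C$. Write $f=f_{G^\circ}$, and note that $\bar v_i\sim H(U_i)$. For $x\in S$, the window $[x-1,x]$ contains an extreme atom. It also contains the atoms of all but at most one of the intervals $U_i$ that it meets. Therefore
\begin{equation}\label{floor}
f\ge c(f_*+b)\ \text{ on }S,\qquad\int_{S^c}f=O(b^2).
\end{equation}

\emph{Step 2: their Kullback--Leibler divergence.} The distribution function $D$ of $G^\circ-H$ is $O(y_i)$ on $U_i$ and $O(b)$ outside $I$. On a non-extreme interval,
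\[
D(x)=H(U_i)\one(x\ge\theta_i)-H\{U_i\cap(-\infty,x]\}+O(y_i/\lambda),
\]
so $\int_{U_i}D=o(y_i^2)$ and $\int_{U_i}D^2\sim h(x_i)^2y_i^3/12$. With $D_I=D\one_I$, \eqref{parts} gives almost everywhere
\[
f(x)-f_*(x)=g(0)D_I(x)-g(1)D_I(x-1)+(g'*D_I)(x)+O(b).
\]
The integral of $D_I$ over any interval is $o(1/k)$, and $|D_I|\le C/k$. Approximating $g'$ in $L^1$ by step functions gives $\|g'*D_I\|_\infty=o(1/k)$. Also $|g'*D_I|\le Cf_*/k$. So the last two terms have squared norm $o(k^{-2})$ with respect to $\dd x/(f_*+b)$ on $S$.

The first two terms have disjoint supports. The contribution of $U_i\cup(U_i+1)$ to their squared norm is always $O(k^{-3})$. It is asymptotic to $\omega(x_i)^3y_i^3/12\sim J^3/(12k^3)$ when $U_i$ stays away from $\partial I$. Consequently, for each $\eta>0$,
\[
\int_S\frac{(f-f_*)^2}{f_*+b}\sim\frac{J^3}{12k^2},\qquad
\int_{S\cap\{f_*<\eta\}}\frac{(f-f_*)^2}{f_*+b}\le\frac{C\eta^{2/3}+o(1)}{k^2}.
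\]
Let $\varphi(x)=x-1-\log x$. Then $\int f_*\log(f_*/f)=\int_Sf_*\varphi(f/f_*)+\int_{S^c}f$. By \eqref{floor}, $f_*\varphi(f/f_*)\le C(f-f_*)^2/(f_*+b)$, and on $\{f_*\ge\eta\}$ one may replace $C$ by $1/2+o(1)$. Since also $\log^2x\le C\varphi(x)$ for $x\ge c$, we obtain
\[
n\int f_*\log\frac{f_*}f\le\{1/2+o(1)\}k\lambda,\qquad n\int f_*\log^2\frac{f_*}f=O(k\lambda).
\]
By Jensen's and Chebyshev's inequalities, the average of $\Lambda$ under any non-random probability measure on $\mathcal C$ is at least $\exp[-\{1/2+o(1)\}k\lambda]$, with probability tending to one.

\emph{Step 3: their prior mass.} Apply $F1$ to tuples with $v_i=(1-u)\bar v_i$, $0<u<1/n$ and $G^\circ\in\mathcal C$. Since $b\gg1/n$, at most one tuple of atoms of $G$ qualifies, and then $\Lambda(G)\ge(1-1/n)^n\Lambda(G^\circ)$. Integrating over $u$ gives
\[
E\{\Lambda(G)\mid\alpha\}\ge\frac{\alpha^{s-1}n^{-\alpha}}4\int_{\mathcal C}\Lambda(G^\circ)\,\frac{\dd\bar v_1\cdots\dd\bar v_{s-1}}{\prod_i\bar v_i}\prod_iQ_0(\dd\theta_i),
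\]
where the expectation is over the prior. The measure in this integral has total mass at least $\{c/(\lambda^2k)\}^s$.

Restrict $\alpha$ to $[k/L,k/L+1]$ under $T1$, to $[k^{1/\kappa},k^{1/\kappa}+1]$ under $T2$, and to a compact subset of $(0,\infty)$ with positive mass under $T3$. In each case this set has $\pi$-mass $e^{-O(k)}$. On it, $n^{-\alpha}=e^{-O(k)}$ and $\alpha^{s-1}k^{-s}=\exp[-\{1+o(1)\}k\lambda]$. Together with Step 2 this proves the lemma.\qed

\section{Proof of Proposition \ref{prop:first}}

Define
\[
\bar\alpha=n^{1/3}\lambda/L\ \text{ under }T1,\qquad\bar\alpha=L(k\lambda)^{1/\kappa}\ \text{ under }T2\text{ or }T3.
\]
In all cases $\log\{k/(\bar\alpha\lambda)\}\sim\lambda$. We shall control a statistic $N\ge N^*$ of $G=\sum_jv_j\delta_{\theta_j}$, which also counts some smaller atoms. Under $T2$ or $T3$ it is $N=\sum_j\min(1,n^2v_j)$.

Under $T1$, let $I^\circ=\{\theta\in I:\dist(\theta,\partial I)\ge1/L\}$. Divide $I^\circ$ into intervals $F_1,\dots,F_m$, called \emph{cells}, with lengths between $n^{-1/3}L^2$ and $2n^{-1/3}L^2$. Note that $mL=o(k)$. A union $B$ of cells is \emph{admissible} if $I^\circ\setminus B$ has length at most $1/L$. For such $B$ the set $E_B=\{\theta:\dist(\theta,I)\le1/L\}\setminus B$ has $Q_0(E_B)\le C/L$. Put
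\[
\psi_B(v,\theta)=\max\big\{\min(1,4v/\tau),\ \min(1,2nv)\one(\theta\in E_B\text{ or }v\le L^3/n)\big\},
\]
and let $N$ be the maximum of $\sum_j\psi_B(v_j,\theta_j)$ over admissible $B$. In all cases,
\begin{equation}\label{smallmass}
\sum_jv_j\one(v_j\le\tau)\le\tau(N-N^*).
\end{equation}

\begin{SLem}\label{s:count}
For each fixed $x\ge0$, $\Pi(N\ge xk,\ \alpha\le\bar\alpha)\le\exp[-\{x-o(1)\}k\lambda]$.
\end{SLem}

\begin{proof}
Let $\psi$ be $\psi_B$ or $\min(1,n^2v)$, according to the case. For $1\le\alpha\le\bar\alpha$,
\[
\alpha\int\!\!\int_0^1\psi(v,\theta)e^{-(\alpha-1)v}\,\frac{\dd v}v\,Q_0(\dd\theta)\le C\bar\alpha\lambda .
\]
This is immediate under $T2$ or $T3$. Under $T1$, the first term in $\psi_B$ contributes at most $C\alpha\{1-\log(\alpha\tau)\}\le C\bar\alpha\lambda$, and the second at most $C\alpha\{\log L+LQ_0(E_B)\}$.

Let $z=k/(\bar\alpha\lambda)$. We have $z^{\sum_j\psi(v_j,\theta_j)}\le\prod_j\{1+z\psi(v_j,\theta_j)\}$. Expand the product and apply $F1$. For $1\le\alpha\le\bar\alpha$ its mean is at most $\exp(Cz\bar\alpha\lambda)=e^{Ck}$. For $\alpha<1$, integrate the last weight first, using $\psi/v\le n^2$. The mean is then at most $1+n^2z\exp\{z(1+2L)\}\le e^{Ck}$. Markov's inequality finishes the proof, with a union bound over at most $2^m$ sets $B$ under $T1$.
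\end{proof}

For $0<\gamma<1$ put $\Delta_\gamma(G)=1-\int f_G^\gamma f_*^{1-\gamma}$. For a set $\mathcal A$ of pairs $(\alpha,G)$ and a closed $\tilde d$-ball $\mathcal V$,
\begin{equation}\label{walker}
E\Big(\int_{\mathcal A\cap\{G\in\mathcal V\}}\Lambda\,\dd\Pi\Big)^\gamma\le\Pi(\mathcal A)^\gamma\exp\big(-n\inf_{\mathcal V}\Delta_\gamma\big),
\end{equation}
where the expectation is over the data. This is the predictive argument of Walker (2004). Adding the observation $X_i$ multiplies the integral by $f_{\bar G}(X_i)/f_*(X_i)$, where $\bar G\in\mathcal V$ is an average that depends only on earlier observations. Successive conditioning gives \eqref{walker}. Since $x^\gamma$ is subadditive, these bounds can be summed over a cover of $\mathcal A$.

\medskip
\emph{Step 1: localization.} Use \eqref{walker} with $\gamma=1/2$, so that $\Delta_\gamma=d^2/2$, and with $e^{Ck}$ balls of radius $1/k$. For a large constant $M$, we get $\int_{d>M/k}\Lambda\,\dd\Pi\le e^{-2k\lambda}$ with probability tending to one. By Lemma~\ref{lem:evidence}, $d(G)\le M/k$ a posteriori.

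Next, $\Pi(\alpha>\bar\alpha,\ d\le M/k)\le e^{-2k\lambda}$. This is clear under $T2$ or $T3$. Under $T1$, fix an interval $V$ at positive distance from $I$ with $\beta=Q_0(V)>0$. By Lemma~\ref{s:basic}(i), $d\le M/k$ implies $G(V)\le n^{-1/2}$. In the representation $F2$, for $0<x<1$,
\[
\pr\{G(V)\le x\mid\alpha\}\le E\exp\Big\{\frac{\mu(V^c)}2-\frac{1-x}{2x}\mu(V)\Big\}\le(2x^\beta)^\alpha.
\]
The claim follows because $\bar\alpha L\gg k\lambda$. Since $E\int_{\mathcal A}\Lambda\,\dd\Pi\le\Pi(\mathcal A)$, Lemma~\ref{lem:evidence} shows that $\alpha\le\bar\alpha$ a posteriori.

\medskip
\emph{Step 2: a sharp bound on the total cost.} Let
\[
\mathcal N=\{G:d(G)\le n^{-1/3}L\},\qquad\eta_n=\sup_{G\in\mathcal N}\|f_G-f_*\|_\infty^{1/2}.
\]
Then $\eta_n\to0$ by Lemma~\ref{s:basic}(ii). Let $d_\circ^2$ be the integral defining $d^2$, restricted to $\{f_*\ge\eta_n\}$. On that set $f_G/f_*\to1$ uniformly over $\mathcal N$.

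Fix $\gamma<1/3$. The function $\gamma x+1-\gamma-x^\gamma$ is at least $\gamma(x^{1/2}-1)^2$ for all $x\ge0$, and is asymptotic to $2\gamma(1-\gamma)(x^{1/2}-1)^2$ as $x\to1$. Hence
\[
\Delta_\gamma\ge\gamma(1-3\gamma)(d^2+d_\circ^2)\quad\text{on }\mathcal N.
\]
Put $Y=n(d^2+d_\circ^2)/(k\lambda)$. For fixed $x,y\ge0$ consider
\[
\mathcal A=\{d\le M/k,\ \alpha\le\bar\alpha,\ N\ge xk,\ Y\ge y\}.
\]
Cover it by $e^{o(k\lambda)}$ balls of radius $1/(k\lambda^{1/2})$ that meet it. Both $d$ and $d_\circ$ are $1$-Lipschitz for $\tilde d$, so these balls lie in $\mathcal N$ and $Y\ge y-o(1)$ on them. Lemma~\ref{s:count} and \eqref{walker} give
\[
E\Big(\int_{\mathcal A}\Lambda\,\dd\Pi\Big)^\gamma\le\exp[-\gamma\{x+(1-3\gamma)y-o(1)\}k\lambda].
\]
If $x+y>3/2$, take $\gamma$ small and use Lemma~\ref{lem:evidence}: the posterior mass of $\mathcal A$ vanishes. For each $\varepsilon>0$, finitely many such pairs $(x,y)$ cover the event $N/k+Y\ge3/2+\varepsilon$. Thus, a posteriori,
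\begin{equation}\label{budget}
N/k+Y\le3/2+o(1).
\end{equation}

\emph{Step 3: the case of equality.} Take any sequence of discrete measures satisfying \eqref{budget}. Their large atoms cut $I$ into $s\le N^*+t$ open intervals $U_i$, whose total mass vanishes by \eqref{smallmass}. Lemma~\ref{lem:quant} and H\"older's inequality give $48s^2d_\circ^2\ge J^3-o(1)$. With $x=s/k$, this reads
\[
\frac{nd^2}{k\lambda}\ge\frac{nd_\circ^2}{k\lambda}\ge\frac{1-o(1)}{4x^2}.
\]
Also $N/k\ge N^*/k\ge x-o(1)$. The function $x+1/(2x^2)$ has its unique minimum $3/2$ at $x=1$. So \eqref{budget} forces $s/k$, $N^*/k$ and $N/k$ to tend to one, and $nd^2/(k\lambda)\to1/4$. The last limit is $48k^2d^2\to J^3$.

The numbers $sz_i/J$ from Lemma~\ref{lem:quant} now have mean tending to one and mean cube at most $1+o(1)$. Their variance tends to zero, whence $\sum_i|\Omega(U_i)-J/s|\to0$. This gives the limit $\Omega/J$ for the locations.\qed

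\medskip
We record for later use that, a posteriori,
\begin{equation}\label{record}
\alpha\le\bar\alpha,\qquad d(G)\le M/k,\qquad N/k\to1,\qquad N^*/k\to1.
\end{equation}

\section{Proof of Proposition \ref{prop:alpha}}

Assume $T1$, so that $\lambda=\log L$ and $\bar\alpha\lambda=o(k)$. Put $\sigma=n^{-1/3}L^{-6}$ and $A=n\tau/2$. The first lemma shows that small rearrangements inside $I^\circ$ hardly affect the likelihood.

\begin{SLem}\label{s:flat}
The following holds on an event whose probability tends to one. Let $G\in\mathcal N$, and let $G'$ be a probability measure that equals $G$ outside $I^\circ$ and whose distribution function is uniformly within $4\sigma$ of that of $G$. Then $\Lambda(G')\ge\exp(-Cn^{1/3}/L)\Lambda(G)$.
\end{SLem}

\begin{proof}
The two densities agree outside $S^\circ=\bigcup_j[l_j+1/L,r_j+1-1/L]$. We claim that $f_G\ge c/L$ on $S^\circ$. By symmetry, consider $l_j+1/L\le x\le(l_j+r_j+1)/2$. Since $\|f_G-f_*\|_1\le2d(G)=o(L^{-2})$, \eqref{orders} provides $x'\in[l_j,l_j+1/L]$ with $G([x'-1,x'])\ge c/L$. The set $[x'-1,x']\setminus[x-1,x]$ lies in $[l_j-1,(l_j+r_j-1)/2]$. This interval is at positive distance from $I$, so its mass is $O(d^2)$. The claim follows.

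Let $\phi=\log(f_{G'}/f_G)$ on $S^\circ$ and $\phi=0$ elsewhere. By \eqref{parts}, $\|f_{G'}-f_G\|_\infty\le C\sigma$. Hence $\|\phi\|_\infty\le CL\sigma$, and the total variation of $\phi$ is at most $CL$. As $\int(f_{G'}-f_G)=0$,
\[
n\Big|\int f_*\phi\Big|\le n\Big|\int f_G\phi\Big|+n\|\phi\|_\infty\|f_G-f_*\|_1\le CnL^2\sigma^2+Cn^{2/3}L^2\sigma\le Cn^{1/3}/L.
\]
Let $W(x)=\sum_i\{\one(X_i\le x)-P(X_i\le x)\}$. Bernstein's inequality on a grid of mesh $1/n$ shows that, with probability tending to one, $|W(x)-W(x')|\le L(n\sigma)^{1/2}$ whenever $|x-x'|\le\sigma$. On this event, integrate by parts on each of $O(1/\sigma)$ intervals of length $\sigma$ covering $S$. This gives
\[
\Big|\int\phi\,\dd W\Big|\le CL(n\sigma)^{1/2}\big(\|\phi\|_\infty/\sigma+L\big)\le Cn^{1/3}/L .
\]
Adding the two bounds controls $\sum_i\phi(X_i)$.
\end{proof}

Augment the posterior by $\mu=TG$, where $T$ is $\mathrm{Gamma}(n+\alpha,1)$ given all other variables. For an event $\mathcal G$ concerning $\mu$ let
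\[
Z(\alpha;\mathcal G)=E\Big\{\one_{\mathcal G}(\mu)\prod_{i=1}^nf_\mu(X_i)\Big\},
\]
where the expectation is under the gamma process with parameter $\alpha$. Write $Z(\alpha)$ when there is no restriction. By $F2$,
\begin{equation}\label{postmu}
\pr(\dd\alpha,\ \mu\in\mathcal G\mid X_{1:n})\propto\frac{Z(\alpha;\mathcal G)}{\alpha^{(n)}}\,\pi(\dd\alpha).
\end{equation}
For an admissible $B$, write $\mu=\xi+\zeta+\chi$, where
\begin{itemize}
\item $\zeta$ consists of the atoms in $B$ with weight at most $A$;
\item $\chi$ consists of the atoms outside $B$ with weight at most $1$;
\item $\xi$ consists of the remaining, finitely many, atoms.
\end{itemize}
These parts are independent under the gamma process. Call a cell of $B$ \emph{occupied} if it contains an atom of $\xi$. For a small fixed $\varepsilon>0$, let $\mathcal G_B$ be the event that
\begin{enumerate}
\item[(a)] $n/2\le|\mu|\le2n$ and $\mu/|\mu|\in\mathcal N$;
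\item[(b)] the number $s$ of atoms of $\xi$ satisfies $|s-k|\le\varepsilon k$;
\item[(c)] $|\chi|\le\varepsilon k$, $|\zeta|\le\varepsilon kA$, and $\zeta(F_i)\le n\sigma$ for every cell;
\item[(d)] the occupied cells have total $Q_0$-measure at least $q-\varepsilon$.
\end{enumerate}

\begin{SLem}\label{s:good}
A posteriori, $\mathcal G_B$ holds for some admissible $B$.
\end{SLem}

\begin{proof}
We use \eqref{record}, which immediately gives (a). Under (a), the weights $w$ in $\mu$ and $v$ in $G$ of the same atom satisfy
\[
v>\tau\ \Rightarrow\ w>A\ \Rightarrow\ v>\tau/4.
\]
By \eqref{smallmass}, the atoms with $w\le A$ have total weight $o(kA)$. Let $B$ be the union of the cells in which their weight is at most $n\sigma$. At most $kL^{-4}$ cells are discarded, of total length $O(L^{-2})$, so $B$ is admissible. Each atom of $\chi$ has $w\le\min(1,2nv)\le\psi_B(v,\theta)$ and is not large. Thus $|\chi|\le N-N^*$, and (c) follows.

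All large atoms belong to $\xi$. Every atom of $\xi$ has $\psi_B=1$, unless $\dist(\theta,I)>1/L$ and $v>L^3/n$. By Lemma~\ref{s:basic}(i) there are at most $Cnd^2/L^2=o(k)$ such exceptions. This gives (b).

Finally, apply Lemma~\ref{lem:quant} and H\"older's inequality to the interiors of the cells containing no large atom. Their total $\Omega$-measure is at most $(48m^2d^2)^{1/3}+o(1)$, which tends to zero. Since $Q_0\le C\Omega$ on $I$ and $Q_0(I\setminus B)\to0$, (d) follows.
\end{proof}

The next lemma is the comparison announced in Section~\ref{sec:alpha}. Let $\tilde P_{\alpha,B}$ be the law of the random measure whose atoms form a Poisson process on $(0,A]\times B$ with intensity
\[
\alpha w^{-1}\exp(-wn^{-2/3})\,\dd w\,Q_0(\dd\theta).
\]

\begin{SLem}\label{s:compare}
On the event of Lemma~\ref{s:flat}, for $n\ge n_0(\varepsilon)$, the following holds for all admissible $B$, measurable sets $\mathcal Z$, $\alpha\le\bar\alpha$ and $\alpha'\in[\alpha_n,\alpha_n+1]$:
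\[
\frac{Z(\alpha;\mathcal G_B\cap\{\zeta\in\mathcal Z\})}{Z(\alpha')}\le\tilde P_{\alpha,B}(\mathcal Z)\exp\Big\{\frac23qL(\alpha-\alpha')+C\varepsilon^{1/2}k\Big\}\max_{|s-k|\le\varepsilon k}\Big(\frac\alpha{\alpha'}\Big)^s.
\]
The constant $C$ does not depend on $\varepsilon$.
\end{SLem}

\begin{proof}
The index $i$ runs over the cells of $B$. Fix the number $s$ of atoms of $\xi$ and the integers $u_i=\lfloor\zeta(F_i)\rfloor+1$. On $\mathcal G_B$ they can take only $e^{O(mL)}=e^{o(k)}$ values, all with $\sum_iu_i\le\varepsilon kA+m$. It suffices to bound the contribution $Z_{s,u}$ of one choice to the numerator.

\medskip
\emph{Step 1: an upper bound at $\alpha$.} The Laplace functional of a Poisson process gives
\[
E\big[\exp\{(1-n^{-2/3})|\zeta|\}\one(\zeta\in\mathcal Z)\big]\le n^{2\alpha q/3}\,\tilde P_{\alpha,B}(\mathcal Z),
\]
because $\int_0^\infty\{\exp(-wn^{-2/3})-e^{-w}\}\,\dd w/w=2L/3$. Also $|\zeta|\ge\sum_iu_i-m$ and $n^{-2/3}\sum_iu_i=o(k)$. Let $\ell(\xi)$ be the essential supremum, over $(\zeta,\chi)$, of $\prod_jf_\mu(X_j)$ times the indicator that $\mathcal G_B$ holds with the given $u$. By independence,
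\begin{equation}\label{upper}
Z_{s,u}\le\tilde P_{\alpha,B}(\mathcal Z)\exp\Big\{-\sum_iu_i+\frac23qL\alpha+o(k)\Big\}\frac{\alpha^s}{s!}\int\ell(\xi)\,\nu^s(\dd\xi).
\end{equation}
The integral is over configurations with weights above $A$ in $B$ and above $1$ outside $B$.

\medskip
\emph{Step 2: rebuilding the measure at $\alpha'$.} Obtain $\xi'$ from $\xi$ by subtracting $A/2$ from the weight of the leftmost atom in each occupied cell. Set $u_i'=u_i+A/2$ for occupied cells and $u_i'=u_i$ otherwise. For fixed locations, the map $\xi\mapsto\xi'$ is a translation of the weights. It is therefore injective, and the form of $\nu$ gives
\begin{equation}\label{jacobian}
\nu^s(\dd\xi')\ge\exp\Big\{\sum_i(u_i'-u_i)\Big\}\nu^s(\dd\xi).
\end{equation}
Let $V_1,\dots,V_{2t}$ be the intervals $[l_j-\eta,l_j)$ and $(r_j,r_j+\eta]$, with $\eta>0$ small and independent of $n$ and $\varepsilon$. They have positive $Q_0$-measure. For each $x\in S$, one of them is contained in $[x-1,x]$. Put $y=\varepsilon k\max g/\min_{[0,1]}g$. For a gamma process $\tilde\mu$ with parameter $\alpha'$, let $\mathcal E(\xi')$ be the event that
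\[
\tilde\mu(F_i)\in[u_i',u_i'+1]\ \text{ for all }i,\qquad\tilde\mu(V_j)\in[y,y+1]\ \text{ for all }j,
\]
and that the remaining mass of $\tilde\mu$ is at most $2\alpha'$.

Suppose $\mathcal E(\xi')$ holds, and take any $\mu=\xi+\zeta+\chi\in\mathcal G_B$ with the given $u$. Scale $\tilde\mu$ down on each cell of $B$ to get a measure $\zeta'$ on $B$ with $\zeta'(F_i)=\zeta(F_i)+u_i'-u_i$. Then $\mu'=\xi'+\zeta'+\chi$ equals $\mu$ outside $B$ and gives each cell the same mass as $\mu$. Their distribution functions differ by at most $n\sigma+A/2\le2n\sigma$, so Lemma~\ref{s:flat} applies after normalization. The mass of $\tilde\mu$ on the intervals $V_j$ contributes at least $\varepsilon k\max g\ge f_\chi$ to $f_{\tilde\mu}$ on $S$. Hence $f_{\xi'+\tilde\mu}\ge f_{\mu'}$ on $S$, and
\begin{equation}\label{lik}
\prod_jf_{\xi'+\tilde\mu}(X_j)\ge e^{-o(k)}\ell(\xi)\quad\text{on }\mathcal E(\xi').
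\end{equation}

\emph{Step 3: the probability of the rebuilt measure.} A Gamma variable with shape $\beta\ge1$ falls in $[x,x+1]$ with probability at least $e^{-x-1}(x/\beta)^{\beta-1}$. For a cell, $\beta=\alpha'Q_0(F_i)\asymp L\lambda^{-1/3}$ lies in $[1,L]$. We have $u_i'\ge1$ always, and $\log u_i'\ge2L/3-C\lambda$ for occupied cells. For the intervals $V_j$ the shape lies in $[1,y]$. The condition on the remaining mass has probability at least $1/2$. Using (d), $\alpha'L=O(k)$ and $mL+\alpha'\lambda=o(k)$, we obtain
\begin{equation}\label{probE}
\pr\{\mathcal E(\xi')\}\ge\exp\Big(-\sum_iu_i'+\frac23qL\alpha'-C\varepsilon k\Big)
\end{equation}
whenever $\ell(\xi)>0$.

\medskip
\emph{Step 4: multiple counting.} A given measure may be written as $\xi'+\tilde\mu$ in several ways. All atoms of $\xi'$ lie in the region
\[
\{\theta\in B,\ w>A/2\}\cup\{\theta\notin B,\ w>1\}.
\]
On $\mathcal E(\xi')$, the number of atoms of $\tilde\mu$ in this region is at most
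\[
\frac2A\sum_i(u_i'+1)+2t(y+1)+2\alpha'\le C\varepsilon k.
\]
So there are at most $\binom{s+\lceil C\varepsilon k\rceil}{s}\le\exp(C\varepsilon^{1/2}k)$ such representations. The Mecke equation, with \eqref{jacobian}--\eqref{probE}, now yields
\[
Z(\alpha')\ge\exp\Big(-\sum_iu_i+\frac23qL\alpha'-C\varepsilon^{1/2}k\Big)\frac{(\alpha')^s}{s!}\int\ell(\xi)\,\nu^s(\dd\xi).
\]
Comparison with \eqref{upper} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alpha}]
Split $\sum_{i=1}^{n-1}\log(1+\alpha/i)$ at $i=n^{1/3}$. For $\alpha\le\bar\alpha$, the first part is $O(\bar\alpha\lambda)$ and the second is $2\alpha L/3+O(\alpha)$. Thus, uniformly in $0<\alpha\le\bar\alpha$,
\begin{equation}\label{rising}
\alpha^{(n)}=\alpha\,(n-1)!\,\exp\{2\alpha L/3+o(k)\}.
\end{equation}
By $T1$, $\pi([\alpha_n,\alpha_n+1])=e^{-o(k)}$. Bound the normalizing constant in \eqref{postmu} from below by its integral over this interval. Now use Lemma~\ref{s:compare}, \eqref{rising} and $2(1-q)L\alpha_n/3=k$. For every measurable $\mathcal A\subset(0,\bar\alpha]$, writing $x=\alpha/\alpha_n$, we get
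\begin{multline}\label{master}
\pr(\alpha\in\mathcal A,\ \mu\in\mathcal G_B,\ \zeta\in\mathcal Z\mid X_{1:n})\\
\le\sup_{\alpha\in\mathcal A}\tilde P_{\alpha,B}(\mathcal Z)\exp\big\{k(\log x-x+1+2\varepsilon|\log x|+C\varepsilon^{1/2})\big\}.
\end{multline}
Fix $\eta>0$, take $\mathcal A=\{\alpha\le\bar\alpha:|x-1|\ge\eta\}$, and place no restriction on $\zeta$. For small $\varepsilon$ the right side is at most $e^{-c_\eta k}$, with $c_\eta>0$. Sum over the at most $2^m=e^{o(k)}$ admissible sets $B$ and apply Lemma~\ref{s:good}.
\end{proof}

\section{Proof of Theorem \ref{th:gamma}}

Let $s_n=2\alpha_nL/3=k/(1-q)$, and fix $0<\eta<1/2$. Consider an integer $s\ge1$ with $s-1\ge(1+\eta)s_n$ or $s-1\le(1-\eta)s_n$. Put $x'=1+\eta$ in the first case and $x'=1-\eta$ in the second. If $\alpha=x\alpha_n$ with $|x-1|\le\eta/2$, and $\alpha'\in[x'\alpha_n,x'\alpha_n+1]$, then \eqref{rising} gives in both cases
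\[
\frac{\alpha^s/\alpha^{(n)}}{(\alpha')^s/(\alpha')^{(n)}}\le\exp\Big\{s_n\Big(x'\log\frac x{x'}-x+x'\Big)+o(k)\Big\}\le e^{-c_\eta k}.
\]
The range of $\alpha'$ has $\pi$-mass $e^{-o(k)}$. By \eqref{antoniak},
\[
\pr(|\alpha/\alpha_n-1|\le\eta/2\mid K_n=s,X_{1:n})\to0
\]
uniformly over these $s$. By Proposition~\ref{prop:alpha}, their total posterior probability must vanish. Hence $K_n/s_n\to1$, and both assertions follow.\qed

\section{Proof of Theorem \ref{th:profile}}

Fix $b\in(0,2/3)$ and an interval $V\subset\R$. Under $\tilde P_{\alpha,B}$, the number of atoms in $V$ with weight above $n^b$ is Poisson with mean
\[
\alpha\,Q_0(B\cap V)\{(2/3-b)L+O(\lambda)\}.
\]
Given $\eta>0$, let $\mathcal Z$ be the event that this number differs from $s_n(1-3b/2)Q_0(I\cap V)$ by more than $\eta k$. If $\alpha/\alpha_n$ is close enough to one, the Poisson tail bound gives $\tilde P_{\alpha,B}(\mathcal Z)\le e^{-c_\eta k}$, uniformly in admissible $B$. Here $c_\eta>0$ does not depend on $\varepsilon$. For all sufficiently small $\varepsilon$, \eqref{master} and Proposition~\ref{prop:alpha} therefore show that, a posteriori, there is no $B$ with $\mu\in\mathcal G_B$ and $\zeta\in\mathcal Z$.

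By Lemma~\ref{s:good}, some $\mathcal G_B$ holds. By Proposition~\ref{prop:first}, the corresponding $\xi$ consists of the large atoms, whose weights exceed $A>n^b$, and at most $2\varepsilon k$ others. No atom of $\chi$ has weight above $n^b$. Since $\eta$ and $\varepsilon$ are arbitrary, a posteriori,
\begin{equation}\label{atoms}
\frac{\#\{\text{atoms of }\mu\text{ in }V\text{ with weight above }n^b\}}{s_n}\to(1-q)\frac{\Omega(V)}J+\Big(1-\frac{3b}2\Big)Q_0(I\cap V).
\end{equation}

It remains to pass from atoms to clusters. By conjugacy, given $\alpha$, $\theta_{1:n}$ and the data, $\mu=\sum_{j\le K_n}w_j\delta_{\hat\theta_j}+\tilde\mu$. Here $w_j\sim\mathrm{Gamma}(a_j,1)$, and $\tilde\mu$ is a gamma process with parameter $\alpha$. By Chernoff's bound and a union bound, a posteriori $|w_j-a_j|\le a_j/2+L^2$ for every $j$, and $\tilde\mu$ has no atom of weight above $L^2$. The limit in \eqref{atoms} is continuous in $b$, so it also holds for $\#\{j:a_j>n^b,\ \hat\theta_j\in V\}/s_n$.

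For $b>2/3$, at most $n^{1-b}=o(k)$ clusters have size above $n^b$. Together with $K_n/s_n\to1$, these limits give the stated weak convergence.\qed

\section{Proof of Theorem \ref{th:light}}

Given $\alpha$, $\theta_{1:n}$ and the data, $G=\sum_{j\le K_n}v_j\delta_{\hat\theta_j}+v_0\tilde G$. Here $(v_1,\dots,v_{K_n},v_0)$ is Dirichlet with parameters $(a_1,\dots,a_{K_n},\alpha)$, and $\tilde G\sim\mathrm{DP}(\alpha,Q_0)$. Recall that under $T2$ or $T3$ the statistic $N$ is the sum of $\min(1,n^2v)$ over the weights of $G$.

By $F1$, the expected contribution of $v_0\tilde G$ to $N$ is at most $C(1+\alpha L)$. Each $v_j$ with $j\ge1$ stochastically dominates a $\mathrm{Beta}(1,n+\alpha-1)$ variable, so it is below $n^{-2}$ with probability at most $(n+\alpha)/n^2$. On $\{\alpha\le\bar\alpha\}$, the conditional mean of $|N-K_n|$ is therefore $O(\bar\alpha L)=o(k)$. By \eqref{record}, $K_n/k\to1$ a posteriori, which is the assertion.\qed

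\end{document}
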